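\documentclass[12pt,journal,draftclsnofoot,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Spectrum Orthogonalization in the $N$-user Multi-carrier Joint Channel Selection and Power Control Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Haddad, Wiecek, Habachi and Hayel solved the hierarchical energy efficiency game for two users on $K$ carriers. They bounded the probability that the users share a carrier by $O(K^{-(1+\gamma)})$, where $\gamma$ is the energy-optimal SINR. We treat $N$ mutually interfering users who move one after another. We assume independent Rayleigh fading, no power limit, and a sigmoidal efficiency function $f$ with $f'(0)=0$, $\gamma>1$ and $f''(\gamma)<0$. Let $s=K-N$. For large $K$, $N\ge3$ and $s\ge C_0K^{1/\gamma}$, where $C_0$ depends only on $f$, the probability that a carrier is shared at equilibrium has exact order
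\[
\frac{N^2}{Ks^{\gamma}}\min\Big\{1,\frac{N}{s\ln^2K}\Big\}.
\]
The upper bound holds for every $s\ge1$. Outside an event whose probability obeys this bound, the equilibrium outcome is unique and we give it in closed form. In particular, orthogonalization has probability tending to one if $s/K^{1/\gamma}\to\infty$, and this fails when $s$ is a large constant multiple of $K^{1/\gamma}$. For two users we compute the probability exactly.
\end{abstract}

\section{Introduction}

A battery-powered terminal cares about the number of bits it delivers per joule. When several such terminals choose carriers and powers selfishly, a basic question is whether they end up on separate carriers without a coordinator. Haddad, Wiecek, Habachi and Hayel \cite{HWHH} studied this question for a leader and one follower on $K$ carriers. They found the Stackelberg equilibrium in closed form and showed that, under Rayleigh fading, a carrier is shared with probability $O(K^{-(1+\gamma)})$. Here $\gamma$, written $\gamma^*$ in \cite{HWHH}, is the signal-to-interference-plus-noise ratio (SINR) that maximizes energy efficiency. They also pointed out the difficulty of finding closed forms for more users.

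\section*{Contributions}

We keep the interference model and the utility of \cite{HWHH} and allow $N$ levels of hierarchy, where $N$ may grow with $K$. Under independent Rayleigh fading and assumptions (A1)--(A2) below, which the standard efficiency function satisfies, we obtain the following.

First, for large $K$ we determine the probability of no orthogonalization up to constant factors, uniformly over $3\le N\le K-C_0K^{1/\gamma}$ (Proposition~\ref{p:main}). For every fixed $N\ge3$ its order is $K^{-(2+\gamma)}/\ln^2K$, which is below the two-user bound of \cite{HWHH} by a factor $K\ln^2K$.

Second, we give the $N$-user equilibrium outcome in closed form outside an event whose probability is at most of the same order (Proposition~\ref{p:form}).

Third, we replace the two-user bound by an exact formula (Proposition~\ref{p:two}).

The lower bound comes from a behavior that needs three users. A user who is threatened by a later one can place a weak signal on a second carrier. This diverts an intermediate user and leaves a better carrier for the would-be intruder. Thus the single-carrier property of two-user equilibria \cite[Prop.~2]{HWHH} fails for $N\ge3$.

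\section*{Related Literature and Novelty of the Work}

The bits-per-joule game is due to Goodman and Mandayam \cite{GM}. Meshkati \emph{et al.} \cite{MCPS} found the best response with several carriers, and Lasaulce \emph{et al.} \cite{LHED} introduced hierarchy on one carrier. The two-user hierarchical game was studied for two carriers in \cite{HHH} and for $K$ carriers in \cite{HWHH}. The leader's choice between deterring the follower and yielding to him comes from these two papers.

Two works consider more users. In \cite{HetNet}, one leader faces followers who do not interfere with each other. Wiecek \emph{et al.} \cite{WHHH} consider $N$ levels, with an SINR that counts interference only from higher levels. They propose the serial allocation used below, optimize the order of the users, and give a sufficient condition for equilibrium whose frequency they estimate by simulation. Proposition~\ref{p:serial} adapts that condition to mutual interference. Our main task is to analyze the game when the condition fails. Large random channel allocation games with rate-based utilities and simultaneous moves are studied in \cite{BL}.

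We use Harris's existence theorem \cite{Harris} and R\'enyi's representation of order statistics \cite{Renyi}. We also use the familiar fact that changing one item in a greedy matching propagates as a single discrepancy (see, e.g., \cite{BM}). Our enclosure of all continuations between two set-valued processes is in the spirit of bounding chains \cite{Huber}.

Sections~\ref{s:model} and \ref{s:game} set up the model and the game. Section~\ref{s:eq} describes the equilibrium, and Section~\ref{s:perf} evaluates it. Section~\ref{s:num} gives numerical values and Section~\ref{s:conc} concludes. Proofs are in the Appendix.

\section{Energy Efficient Wireless Network Model}\label{s:model}

There are $N$ users and $K$ carriers, with $2\le N\le K$. User $n$ has gain $g_n^k>0$ on carrier $k$ and chooses powers $p_n^k\ge0$, with no upper limit. His SINR and utility are
\[
\gamma_n^k=\frac{g_n^kp_n^k}{\sigma^2+\sum_{m\ne n}g_m^kp_m^k},\qquad
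u_n=\frac{R_n\sum_kf(\gamma_n^k)}{\sum_kp_n^k},
\]
and $u_n=0$ if he is silent. We use two assumptions on $f$.

\noindent{\bf (A1)} $f$ is continuous, strictly increasing and bounded. The ratio $\varphi(x)=f(x)/x$ tends to $\varphi(0):=0$ as $x\to0$. It strictly increases on $[0,\gamma]$ and strictly decreases on $[\gamma,\infty)$.

\noindent{\bf (A2)} $\gamma>1$, and $f$ is twice differentiable at $\gamma$ with $f''(\gamma)<0$.

Both hold for the standard choice $f(x)=(1-e^{-x})^M$ with $M\ge2$. Indeed, $xf'(x)/f(x)=Mx/(e^x-1)$ has negative derivative, tends to $0$, and exceeds $1$ at $x=1$. We assume (A1) throughout.

In probabilistic statements the gains are independent exponential variables (Rayleigh fading), whose mean may depend on the user but not on the carrier. We normalize $\sigma^2=R_n=\EE g_n^k=1$ and $f(\gamma)=\gamma$. When actions are expressed as received powers relative to the noise, this only multiplies each utility by a constant. Thus $\varphi\le\varphi(\gamma)=1$. We write $\bar f=\sup f$.

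\section{The Game Theoretic Formulation}\label{s:game}

The users move in the order $1,\dots,N$. Each knows all gains and observes the earlier actions.

\begin{definition}
A \emph{Stackelberg equilibrium} is a pure subgame perfect equilibrium of this game. It is \emph{orthogonal} if no two users transmit on the same carrier in its outcome.
\end{definition}

For $N=2$ this is the notion used in \cite{HWHH}. We impose no tie-breaking rule.

\begin{prop}\label{p:exist}
A Stackelberg equilibrium exists for all positive gains.
\end{prop}

When user $n$ moves, his \emph{effective gain} on carrier $k$ is $h_n^k=g_n^k/(1+\sum_{m<n}g_m^kp_m^k)$. We describe his action by the \emph{levels} $y^k=h_n^kp_n^k$. The action divides the effective gains of later users on $k$ by $1+y^k$. His utility is an average, weighted by the powers, of his \emph{efficiencies} on the carriers he uses:
\begin{equation}\label{e:eff}
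f(\gamma_n^k)/p_n^k\le h_n^k\varphi(y^k)\le h_n^k .
\end{equation}
Call an action \emph{myopic} if it has level $\gamma$ on a nonempty set of maximizers of $h_n^k$ and level $0$ elsewhere. By \eqref{e:eff}, $u_n\le\max_kh_n^k$, with equality exactly when the action is myopic and no later user joins its carriers. For the last user this is the best response of \cite{MCPS}.

Suppose user $n$ is the first on carrier $k$, at level $y$, and exactly one myopic user joins him. Then his efficiency there is $g_n^k\psi(y)$, where
\begin{equation}\label{e:psi}
\psi(y)=\frac1y\,f\Big(\frac{y}{1+\gamma+\gamma y}\Big)<\min\Big\{\varphi(y),\frac1{1+\gamma}\Big\}.
\end{equation}

\section{Characterization of the Stackelberg Equilibrium}\label{s:eq}

In the \emph{serial allocation} $\pi$, each user in turn takes his best unused carrier. A pair $(i,j)$ with $i<j$ is a \emph{threat} if $g_j^{\pi(i)}>(1+\gamma)g_j^{\pi(j)}$. Let $\mathcal B$ denote the Beta function.

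\begin{prop}\label{p:serial}
Almost surely, if there is no threat, the unique equilibrium outcome is $\pi$ with every user at SINR $\gamma$. A threat exists with probability at most
\[
\lambda=(1+\gamma)\sum_{j=2}^N(j-1)\,\mathcal B(1+\gamma,K-j+2).
\]
\end{prop}

To go further we must resolve threats. For $s=K-N\ge1$ put
\[
\Phi=\frac{N^2}{Ks^\gamma}\min\Big\{1,\frac N{s\ln^2K}\Big\}.
\]

\begin{prop}\label{p:form}
Assume (A1)--(A2). There are $C$ and $K_0$, depending only on $f$, such that the following holds for $K\ge K_0$ and $2\le N<K$. With probability at least $1-C\Phi$, all equilibria have the same outcome, computed as follows.
\begin{enumerate}
\item If there is no threat, use Proposition~\ref{p:serial}. Otherwise take a threat $(i_0,j)$ and put $B=\pi(i_0)$.
\item For $i\le j$, let $\pi_i$ give $B$ to user $i$, with all other users choosing serially among the other carriers. For $i<j$, let $U_i$ be the best gain of user $i$ outside $\{B,\pi_i(1),\dots,\pi_i(i-1)\}$, and put
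\[
\hat\gamma_i=\max\big\{\gamma,\;g_j^B/g_j^{\pi_i(j)}-1\big\},\qquad W_i=g_i^B\varphi(\hat\gamma_i).
\]
\item If $W_i>U_i$ for some $i<j$, take the first such $i$. The outcome is $\pi_i$, with user $i$ at SINR $\hat\gamma_i$ and all others at $\gamma$. If there is no such $i$, the outcome is $\pi_j$ with everyone at $\gamma$.
\end{enumerate}
\end{prop}

In words, the contested carrier passes down the hierarchy until some user finds it worth defending against $j$.

\begin{remark}
The following example shows what this rule leaves out. Let $N=K=3$ and $1<x<z<1+\gamma$, and take
\[
g_1=(1,\tfrac12,\tfrac14),\qquad g_2=(\tfrac12,1+\delta,1),\qquad g_3=((1+\gamma)x,z,1).
\]
Then $(1,3)$ is a threat, $U_1=1/2$, and $W_1=\varphi((1+\gamma)x-1)<1$. Suppose user 1 plays the levels $(\gamma,2\delta,0)$ with $\delta$ small. User 2 moves to carrier 3, and user 3 then prefers carrier 2 to carrier 1. User 1 earns at least $\gamma/(\gamma+4\delta)$, which exceeds both $U_1$ and $W_1$. We call this \emph{steering}.
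\end{remark}

\section{Performance Evaluation}\label{s:perf}

\subsection{Spectrum orthogonalization}

Let $v=\max_{y>0}\psi(y)$ and $a=1/v$, and define $b>1+\gamma$ by $\varphi(b-1)=v$. By \eqref{e:psi}, also $a>1+\gamma$.

\begin{prop}\label{p:two}
Let $N=2$. Almost surely, either all equilibria are orthogonal or none is. The second case has probability
\[
Kab\,\mathcal B(a,K)\,\mathcal B(b,K)\sim\Gamma(1+a)\Gamma(1+b)\,K^{1-a-b}=o(K^{-(1+2\gamma)}).
\]
\end{prop}

\begin{prop}[Main result]\label{p:main}
Assume (A1)--(A2). There are positive constants $c,C,C_0,K_0$, depending only on $f$, such that for $K\ge K_0$ and $3\le N<K$:
\begin{enumerate}
\item With probability at least $1-C\Phi$, every equilibrium is orthogonal.
\item If $s\ge C_0K^{1/\gamma}$, then with probability at least $c\Phi$ no equilibrium is orthogonal, and in every equilibrium some user transmits on at least two carriers.
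\end{enumerate}
\end{prop}

\begin{remark}
Since $\Phi\le Ks^{-\gamma}$, the probability of no orthogonalization tends to $0$ whenever $s/K^{1/\gamma}\to\infty$. If instead $s/K^{1/\gamma}$ tends to a constant larger than $C_0$, part 2) keeps it bounded away from $0$. Part 2) also shows that, in its range, the error probability in Proposition~\ref{p:form} has the best possible order for any single-carrier rule.
\end{remark}

\subsection{Spectral efficiency}

In the outcome of Proposition~\ref{p:form}, each user has a carrier of his own and an SINR of at least $\gamma$. This immediately gives the following.

\begin{prop}
Under the hypotheses of Proposition~\ref{p:form}, for any measurable selection of equilibrium outcomes and every user $n$,
\[
\EE\sum_k\log_2(1+\gamma_n^k)\ge(1-C\Phi)\log_2(1+\gamma).
\]
\end{prop}

\section{Numerical Illustration}\label{s:num}

Take $f(x)=(1-e^{-x})^{100}$ as in \cite{HWHH}, so that $\gamma\approx6.47$. The argument of $f$ in \eqref{e:psi} is below $1/6$. Before normalization, $f(x)/x\le x^{99}$ and $f(7)/7>1/8$. Hence $a\ge\frac78\,6^{99}>10^{76}$. The propositions give the following orders as $K\to\infty$, with rounded exponents.

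\begin{center}
\begin{tabular}{ll}
\hline
Users & Probability of no orthogonalization\\
\hline
$N=2$, upper bound of \cite{HWHH} & $K^{-7.47}$\\
$N=2$, exact order & $K^{1-a-b}$, with $a>10^{76}$\\
fixed $N\ge3$ & $K^{-8.47}/\ln^2K$\\
$N\sim\alpha K$, $0<\alpha<1$ & $K^{-5.47}/\ln^2K$\\
$C_0K^{1/\gamma}\le s\le K/\ln^2K$ & $Ks^{-6.47}$\\
\hline
\end{tabular}
\end{center}

The large change of exponent between two and three users is due to steering.

\section{Conclusion}\label{s:conc}

Under independent Rayleigh fading and (A1)--(A2), hierarchy separates the users with high probability even when almost every carrier is occupied. We have found the order of the failure probability for $3\le N\le K-C_0K^{1/\gamma}$ and its exact value for $N=2$. We have no lower bound for $N\ge3$ with fewer than $C_0K^{1/\gamma}$ spare carriers, and we have not treated correlated fading.

\appendix

Below, $c$ and $C$ are positive constants that depend only on $f$ and may change from line to line. We put $m_n=K-n+1$ and $g_n(F)=\max_{k\in F}g_n^k$, and we call $(g_n^k)_k$ \emph{row} $n$. Null events, such as ties between gains, are discarded. Ties between effective gains that users create by their actions are allowed.

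\subsection{Proof of Proposition \ref{p:exist}}

\begin{IEEEproof}
Harris's theorem \cite{Harris} gives a pure subgame perfect equilibrium in a game of perfect information with a compact space of plays, continuous payoffs, and compact action sets depending continuously on the history. Our payoffs are continuous; at the silent action this follows from \eqref{e:eff} and $\varphi(0)=0$. It remains to cap the actions.

Let $t$ be the total received power of the users who have already moved. We define caps $P_n(t)$, and bounds $Q_n(t)$ on the final total, backwards from $Q_{N+1}(t)=t$. If later users respect their caps, received power $1$ on carrier $1$ earns user $n$ at least $g_n^1f(1/(1+Q_{n+1}(t+1)))>0$. An action of total received power $x$ earns at most $K\bar f\max_kg_n^k/x$. Choose a continuous increasing $P_n(t)\ge1$ such that the second quantity is smaller than the first for $x>P_n(t)$. Put $Q_n(t)=Q_{n+1}(t+P_n(t))$.

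Every subgame, with the remaining users capped, has an equilibrium. Follow one from the start, and after each violation of a cap switch to one for the subgame beginning there. Violating a cap is never profitable, so this profile is subgame perfect in the original game.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{p:serial}}

A \emph{myopic continuation} of a history is one in which all remaining users act myopically.

\begin{lemma}\label{l:myopic}
Suppose that in every myopic continuation of a history the remaining users use pairwise disjoint sets of carriers. Then every equilibrium continuation of that history is myopic.
\end{lemma}

\begin{IEEEproof}
Induct on the number of remaining users. A myopic action of the next user $n$ leads to a history with the same property. By induction it earns $\max_kh_n^k$. Only myopic actions can earn this much.
\end{IEEEproof}

Let $X>X'$ be the two largest of $m$ independent unit exponentials. The ranking of the variables is independent of their ordered values. The spacings, from the top, are independent exponentials with means $1,1/2,\dots,1/m$ \cite{Renyi}. Hence, for fixed $\alpha>0$,
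\begin{gather}
\rho_m(\alpha):=\EE e^{-\alpha X}=\alpha\mathcal B(\alpha,m+1)\asymp m^{-\alpha},\qquad
\EE e^{-\alpha X'}=(1+\alpha)\rho_m(\alpha),\label{e:rho}\\
\PP(\text{at least $r$ other variables lie within $d$ of }X)\le(1-e^{-d})^r.\label{e:gap}
\end{gather}
Since $Ns/K\le\min\{N,s\}\le2Ns/K$, we also have, for $s\ge1$,
\begin{equation}\label{e:sum}
\sum_{n\le N}m_n^{-1-\alpha}=O\big(N/(Ks^{\alpha})\big).
\end{equation}

\begin{IEEEproof}[Proof of Proposition \ref{p:serial}]
Without threats, the only myopic play is $\pi$ at SINR $\gamma$, so Lemma~\ref{l:myopic} applies. Given the rows before $j$, the pair $(i,j)$ is a threat with probability $\rho_{m_j}(1+\gamma)$. Summing over pairs gives $\lambda$.
\end{IEEEproof}

\subsection{Lemmas for Propositions \ref{p:form} and \ref{p:main}}

Assume (A2), let $K$ be large, and let $s\ge K^{1/\gamma}$. Put
\[
L=\ln K,\qquad G=(6+\gamma)L,\qquad \ell=\ln s-4\ln L\ge\frac L{2\gamma},\qquad \gamma'=\frac{1+\gamma}2\in(1,\gamma).
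\]
Define $y_0\in(0,\gamma)$ by $\varphi(y_0)=1/(1+\gamma)<1/2$. By (A2),
\begin{equation}\label{e:quad}
c\min\{t^2,1\}\le1-\varphi(\gamma+t)\le Ct^2\qquad(t\ge0).
\end{equation}

\emph{Serial processes.} Fix a carrier $B$. Let $F_1$ consist of the other carriers, and obtain $F_{n+1}$ from $F_n$ by deleting the maximizer of row $n$. Let $\omega_i$ be the history in which each user $n<i$ uses this maximizer at level $\gamma$.

Fix also $i$, and write $U=g_i(F_i)$ and $V=g_i^B$. Put $F^i_{i+1}=F_i$, and for $n>i$ obtain $F^i_{n+1}$ from $F^i_n$ by deleting the maximizer of row $n$. These are the free sets when user $i$ takes $B$, and $|F_n^i|=m_n$. Deleting the maximizer of one row from each of two nested sets preserves the inclusion. In particular, $F_n\subset F_n^i$.

\emph{Reserve process.} The next sets will consist of carriers that the users after $i$ have not yet touched, whichever good action he takes. For $\eps\in(0,1]$ define margins $d_k=C_1\eps g_i^k$ for $k\in F_i$, where $C_1=6\gamma(6+\gamma)\bar f$. Put
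\[
A_{i+1}=\{k\in F_i:\ g_i^k\le U-1,\ d_k\le1/4\}.
\]
For $n>i$, let $k_n$ maximize row $n$ on $A_n$, and put
\[
T_n=g_n^{k_n}-d_{k_n},\qquad A_{n+1}=\{k\in A_n:\ g_n^k<T_n\}.
\]
The process stops if $A_n$ is empty. By induction, $A_n\subset F_n^i$.

Put $c_1=(1-e^{-1/(4C_1)})/8$. Call $\eps$ \emph{admissible} for $i$ in either of two cases:
\[
\text{(a) }\ \eps\le L^{-3/2}\ \text{ and }\ \eps m_i\le\frac s{32C_1};\qquad\qquad
\text{(b) }\ \eps=1\ \text{ and }\ N\le c_1K.
\]

\begin{lemma}\label{l:reg}
Fix a list of at most $K$ values of $\eps$. There is an event $\mathcal R$ with $\PP(\mathcal R^c)\le2K^{-4-\gamma}$ on which all gains are at most $G$ and, for all $B$ and $i$:
\begin{enumerate}
\item $U\ge\ell$, and $g_n(F_n^i)\ge\ell$ for $n>i$;
\item for every listed admissible $\eps$ and every $n>i$, $|A_n|\ge cm_n$ and $T_n\ge\ell$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Some gain exceeds $G$ with probability at most $K^{-4-\gamma}$. Each further estimate below fails with probability at most $e^{-cL^2}$, which permits a union bound over $B,i,n,\eps$.

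The maximum of a row over at least $cs$ carriers determined by earlier rows is below $\ell+1$ with probability at most $\exp(-cse^{-\ell-1})\le e^{-cL^4}$. This proves 1), and reduces 2) to the bound on $|A_n|$.

Let $J_n=|A_n|-|A_{n+1}|-1$, with $J_n=d_{k_n}=0$ after stopping. Given the earlier rows and $k_n$, \eqref{e:gap} gives $\PP(J_n\ge r)\le d_{k_n}^r$. Since $d_{k_n}\le1/4$, the conditional mean of $2^{J_n}$ is at most $1+2d_{k_n}\le2^{3d_{k_n}}$. Hence $2^{\sum(J_n-3d_{k_n})}$ has mean at most $1$. Except with probability $2^{-L^2}$,
\[
\sum_nJ_n\le3\sum_nd_{k_n}+L^2 .
\]

In case (a), all $d_k$ are at most $1/4$ when the gains are at most $G$. So \eqref{e:gap} gives $|F_i\setminus A_{i+1}|\le1+L^2$. The $k_n$ are distinct, and $\sum_{k\in F_i}g_i^k\le2m_i$ by a Chernoff bound. Thus $\sum_nd_{k_n}\le s/16$, and $|A_n|\ge m_n-3s/16-2L^2-1\ge m_n/2$.

In case (b), each $k\in F_i$ has $d_k\le1/4$ with probability $8c_1$, so $|A_{i+1}|\ge4c_1K$ by a Chernoff bound. At most $N+3N/4+L^2\le2c_1K$ carriers are deleted afterwards.
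\end{IEEEproof}

In the next two lemmas we work on $\mathcal R$, with a listed admissible $\eps$. The first limits what a good action can do away from $B$.

\begin{lemma}\label{l:budget}
Suppose $h_i^k\le U$ for all $k\ne B$ at $\omega_i$. Let an action $y$ earn user $i$ a utility $u\ge\max\{U,(1-\eps)V\}$ against some continuation. Then $Gy^k\le\frac23d_k$ on $A_{i+1}$. In case (a), moreover, every $k\in F_i$ satisfies $Gy^k\le d_k$ or $y^k\ge\gamma'$.
\end{lemma}

\begin{IEEEproof}
We have $\sum_k(f(y^k)-uy^k/h_i^k)\ge0$. Since $f(x)\le x$, the terms with $k\ne B$ are nonpositive, and the term for $B$ is at most $f(y^B)-(1-\eps)y^B\le\eps\bar f$. Therefore
\[
y^k\big(U/g_i^k-\varphi(y^k)\big)\le\eps\bar f\qquad(k\in F_i).
\]
If $y^k\le y_0$ or $g_i^k\le U/2$, the bracket is at least $U/(2g_i^k)$. Since $U\ge L/(2\gamma)$, this gives $Gy^k\le\frac23d_k$. In case (b) this covers all of $A_{i+1}$.

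In case (a), suppose $y^k>y_0$. Then both $U/g_i^k-1$ and $1-\varphi(y^k)$ are at most $C\eps$. The first bound gives $U-g_i^k\le C\eps G<1$, so $k\notin A_{i+1}$. The second gives $y^k\ge\gamma'$.
\end{IEEEproof}

Call an action $y$ at $\omega_i$ \emph{moderate} if $y^B\ge y_0$ and $Gy^k\le d_k$ on $A_{i+1}$.

\begin{lemma}\label{l:reserve}
Let $j>i$, and suppose that for all $n>i$,
\begin{equation}\label{e:res}
g_n^k<(1+\gamma)T_n\ \text{ for }k\notin A_n\cup\{B\},\qquad g_n^B<(1+y_0)T_n\ \text{ if }n\ne j.
\end{equation}
In any myopic continuation of a moderate action, each user $n>i$ uses only carriers of effective gain at least $T_n$. These are carriers of $F_i$ not used by $i+1,\dots,n-1$, except that $j$ may use $B$. Every equilibrium continuation of a moderate action is myopic.
\end{lemma}

\begin{IEEEproof}
Suppose inductively that users $i+1,\dots,n-1$ have not used $A_n$. Then
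\[
h_n^{k_n}=g_n^{k_n}/(1+y^{k_n})\ge g_n^{k_n}-Gy^{k_n}\ge T_n.
\]
So user $n$ uses only carriers of effective gain at least $T_n$, and none of $A_{n+1}$. A carrier other than $B$ that was used by an earlier user other than $i$ lies outside $A_n$, and its gain has been divided by at least $1+\gamma$. It is excluded by \eqref{e:res}. So is $B$ when $n\ne j$. The last assertion follows from Lemma~\ref{l:myopic}.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{p:form}}

\begin{IEEEproof}
If $s<K/L^2$, then \eqref{e:sum} gives $\lambda\le CN^2/(Ks^\gamma)\le C\Phi$, and Proposition~\ref{p:serial} suffices. Assume $s\ge K/L^2$, so that $\ell=(1-o(1))L$.

\emph{Step 1: good triples.} For $i<j$ and a carrier $B$, let $\mathcal T=\mathcal T(i,j,B)$ be the event
\[
V>U,\qquad \xi:=g_j^B-(1+\gamma)g_j(F_j)>0 .
\]
Its probability is $\rho_{K-j}(1+\gamma)/m_i$. Reveal the rows in order, conditionally on $\mathcal T$. Rows other than $i,j$ keep their law. Row $i$ is conditioned only through its ranking on $F_i\cup\{B\}$. Row $j$ outside $B$ is reweighted by $e^{-(1+\gamma)g_j(F_j)}$. Finally, $\xi$ is a unit exponential independent of all other gains.

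On $\mathcal R$ we have $\hat\gamma_i\le\gamma+\xi/\ell$, because $F_j\subset F_j^i$. By \eqref{e:quad}, $W_i\ge(1-\eps_0)V$ with $\eps_0=C\lceil\xi\rceil^2/L^2$. Take $\eps=\eps_0$ if this value satisfies (a), and $\eps=1$ otherwise. The list in Lemma~\ref{l:reg} consists of $1$ and the values of $\eps_0$ with $\xi\le G$. The exponential tail of $\xi$ and Markov's inequality give
\begin{equation}\label{e:tail}
\PP(\eps=1\mid\mathcal T)\le Ce^{-cL^{1/4}}+\frac{Cm_i}{sL^2}\le\frac{Cm_i}{sL^2}.
\end{equation}

We next define sets containing every carrier that steering could leave free. Put $Z_{i+1}=F_i$. If $\eps=1$, put $Z_n=F_i$ for all $n$. Otherwise let $k$ maximize row $n$ on $Z_n$. Delete $k$ to form $Z_{n+1}$ if its gain exceeds all others on $Z_n$ by more than $d_k$. If it does not, put $Z_{n+1}=Z_n$ and call the step a \emph{stall}. Then $F_n^i\subset Z_n$, and for $\eps<1$ the number of stalls before $j$ is $|Z_j\setminus F_j^i|$.

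Call $(i,j,B)$ \emph{good} if:
\begin{itemize}
\item[(G1)] $\eps$ is admissible;
\item[(G2)] all gains other than $g_j^B$ are below $(1+\gamma')\ell$, and $g_n^B<(1+y_0)\ell$ for $n\ne i,j$;
\item[(G3)] $g_j(Z_j)=g_j(F_j^i)$.
\end{itemize}

\emph{Step 2: bad triples are rare.} We claim that
\begin{equation}\label{e:bad}
\PP(\mathcal R\text{ holds and the triple is not good}\mid\mathcal T)\le C\,\frac NK\,\frac{m_i}{sL^2}.
\end{equation}
Condition (G1) fails only if $\eps=1$ and $N>c_1K$, so \eqref{e:tail} covers it.

The conditioning preserves the law of the maximum of row $i$ and makes $g_j(F_j)$ stochastically smaller. Hence (G2) fails with probability at most $NKe^{-(1+\gamma')\ell}+Ne^{-(1+y_0)\ell}\le NK^{-1-c}$. This is small enough because $m_i\ge s$.

For (G3), condition on $\xi$ and the rows before $j$. Each $k\in Z_j\setminus F_j^i$ has $g_j^k>g_j(F_j)$ with probability $\rho_{K-j}(2+\gamma)/\rho_{K-j}(1+\gamma)\le C/s$. If $\eps=1$ and (G1) holds, there are at most $N$ such carriers and $s\ge K/2$. Together with \eqref{e:tail}, this gives the required bound in that case.

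For $\eps<1$, condition instead on $\xi$ and the first $i$ rows. We may assume their entries are at most $G$, so that $d_k\le1/4$. A given $k$ is the maximizer at some step with probability at most $\min\{1,N/s\}\le2N/K$. Each time this happens, it is deleted with probability $e^{-d_k}$. It therefore causes at most $(2N/K)(e^{d_k}-1)\le4Nd_k/K$ stalls on average. Since
\[
\EE\Big[\eps_0\sum_{k\in F_i}g_i^k\;\Big|\;\mathcal T\Big]\le Cm_i/L^2,
\]
summing over $k$ and multiplying by $C/s$ proves \eqref{e:bad}.

Multiply \eqref{e:bad} by $\PP(\mathcal T)$ and sum over all triples. By \eqref{e:sum}, the result is at most
\[
K\cdot N\cdot\frac{CN}{Ks^\gamma}\cdot\frac N{KsL^2}=C\Phi .
\]
Also $\PP(\mathcal R^c)\le\Phi$. We may thus assume that $\mathcal R$ holds and that every triple for which $\mathcal T$ occurs is good.

\emph{Step 3: backward induction.} Let $(i_0,j)$ be a threat and $B=\pi(i_0)$. Then $\pi=\pi_{i_0}$ and $\mathcal T(i_0,j,B)$ occurs. So all gains except $g_j^B$ are below $(1+\gamma')\ell$. We show, for $i=j,j-1,\dots,1$, that every equilibrium continues from $\omega_i$ by the stated rule, with the search in item 3) starting at $i$. In particular, the carriers already used in $\omega_i$ are left alone.

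At $\omega_j$, the myopic choice of $j$ is $B$. Each later user has effective gain below $\ell$ on used carriers and at least $\ell$ on his best free carrier. Lemma~\ref{l:myopic} gives the outcome $\pi_j$.

Let $i<j$. At $\omega_i$, used carriers have effective gain below $\ell\le U=U_i$. Say that user $i$ \emph{yields} if he takes the action leading to $\omega_{i+1}$. By induction this earns $U$. If $V<U$, it is his only optimal action.

Suppose $V>U$. Then $(i,j,B)$ is good, and (G2) implies \eqref{e:res}. Using only $B$, at a level $x>\hat\gamma_i$, is moderate. By Lemma~\ref{l:reserve} the later users then follow $\pi_i$, and user $i$ earns $V\varphi(x)$. Letting $x\downarrow\hat\gamma_i$ shows that his equilibrium utility satisfies $u\ge\max\{U,W_i\}$. If he yields, then $U\ge W_i$, as the rule requires.

Suppose his equilibrium action $y$ is not to yield. Off $B$ his efficiency is at most $U$, with equality only at level $\gamma$ on the best carrier of $F_i$. So he uses $B$, with efficiency at least $u$. Since $V<(1+\gamma)U$, \eqref{e:eff} gives $y^B>y_0$. By Lemmas~\ref{l:budget} and \ref{l:reserve}, $y$ is moderate and the continuation is myopic. By \eqref{e:psi}, user $j$ avoids $B$.

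We claim that $j$ uses only carriers of $Z_j$. This is clear if $\eps=1$. Otherwise call $k\in F_i$ \emph{light} if $Gy^k\le d_k$. By Lemma~\ref{l:budget} and (G2), the other carriers of $F_i$ have effective gain below $\ell$ for all later users, who therefore avoid them. Suppose, for some $i<n<j$, that all light carriers not used by $i+1,\dots,n-1$ lie in $Z_n$. If one of them is deleted at step $n$, its effective gain is at least $g_n^k-d_k$ and exceeds that of all the others. So user $n$ takes it. The inclusion thus persists up to $j$, which proves the claim.

By (G3), $g_j^B/(1+y^B)\le g_j(F_j^i)$. Hence the efficiency of user $i$ on $B$ is at most $W_i$, with equality only at $y^B=\hat\gamma_i$. Thus $u=W_i$, and $W_i>U$ because equality has probability zero. It follows that he uses only $B$, at level $\hat\gamma_i$. The myopic continuation in which $j$ avoids $B$ is $\pi_i$.
\end{IEEEproof}

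\subsection{Proof of Proposition \ref{p:two}}

\begin{IEEEproof}
If the users have different best carriers, there is no threat. Suppose both prefer $B$, and let $r_n$ be the ratio of the best to the second best gain of user $n$. Put $V=g_1^B$, $U=V/r_1$ and $W=V\varphi(\max\{\gamma,r_2-1\})$.

The leader can secure $U$ on his second best carrier. He can secure any amount below $W$ by using $B$ at a level above $r_2-1$. By \eqref{e:psi}, he can secure $vV$ by using $B$ at a maximizer of $\psi$.

The follower avoids $B$ only if $y^B\ge r_2-1$. So the leader's efficiency is at most $\max\{U,W\}$ on a carrier he has alone, and at most $vV$ on a shared one. If $vV<\max\{U,W\}$, every equilibrium is therefore orthogonal. If $vV>\max\{U,W\}$, none is.

The latter inequality means $r_1>a$ and $r_2>b$. Summing over $B$, its probability is $K\rho_{K-1}(a)\rho_{K-1}(b)$. Now use \eqref{e:rho} and $\alpha\mathcal B(\alpha,K)\sim\Gamma(1+\alpha)K^{-\alpha}$.
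\end{IEEEproof}

\subsection{Proof of Proposition \ref{p:main}}

Part 1) follows from Proposition~\ref{p:form}. For part 2), put
\[
\eps=\eta\min\{L^{-2},s/K\},\qquad\tau=\eps/G .
\]
We choose $\eta$ small, then $C_0$ large, then $K_0$ large. Until the final summation, $c$ and $C$ do not depend on $\eta$. This $\eps$ satisfies (a), and we apply Lemma~\ref{l:reg} to it.

Let $q=\lfloor N/3\rfloor$. Fix $i\le q$, a user $j>N-\min\{q,s\}$, and a carrier $B$. Then $j-i-1\ge N/3$ and $s<m_j\le2s$. Let $\mathcal S$ be the event that $\pi(i)=B$ and $(i,j)$ is a threat. It has probability $\rho_{m_j}(1+\gamma)/K$.

Conditionally on $\mathcal S$, each row $n\le i$ is conditioned only through its ranking on $F_n\cup\{B\}$. Row $j$ outside $B$ is reweighted by $e^{-(1+\gamma)g_j(F_j^i)}$, and the other rows keep their law. The excess, now defined as $\xi=g_j^B-(1+\gamma)g_j(F_j^i)$, is an independent unit exponential.

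For $k\in F_i$, define $F_n^i[k]$ like $F_n^i$, but with all gains on carrier $k$ divided by $1+\tau$. Consider the following events.
\begin{itemize}
\item[(S1)] $\mathcal R$ and \eqref{e:res} hold, and $g_n^k<(1+\gamma)g_n(F_n)$ for all $n\le i$ and $k\notin F_n\cup\{B\}$.
\item[(S2)] $V\ge U+1$ and $1\le\xi\le2$, and some $k_0\in F_i$ with $g_i^{k_0}\ge1$ satisfies $g_j(F_j^i[k_0])\ge g_j(F_j^i)+2$.
\end{itemize}

\begin{lemma}\label{l:token}
For small $\eta$ and large $K$, $\PP(\text{\rm S2}\mid\mathcal S)\ge c\eps N/s$.
\end{lemma}

\begin{IEEEproof}
With conditional probability at least $c$, we have $V\ge U+1$ and $1\le\xi\le2$, and at least a quarter of the carriers in $F_i$ have $g_i^k\ge1$. Fix such values of $\xi$ and the first $i$ rows.

For $i<n<j$, let $X_n>X_n'$ be the two largest entries of row $n$ on $F_n^i$, attained at $b_n$ and $b_n'$. Call step $n$ a \emph{birth} if $g_i^{b_n}\ge1$ and $X_n<(1+\tau)X_n'$. Given the earlier rows, the second condition has probability $\EE(1-e^{-\tau X_n'})$. This lies between $c\eps$ and $C\eps$, because $\EE X_n'\le L$ and $\PP(X_n'\ge L/(2\gamma))\ge1/2$. Moreover, $b_n$ is uniform on $F_i$ and independent of $(X_n,X_n')$. So the number $\beta$ of births satisfies
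\[
c\eps N\le\EE\beta\le C\eps N,\qquad\EE\beta^2\le C\eps N(1+\eps N).
\]

We maintain a set $H_n\subset F_i\setminus F_n^i$ of \emph{tokens}, starting with $H_{i+1}=\emptyset$. Each token $t$ has a witness $k\in F_i\setminus F_n^i$ with $g_i^k\ge1$, and a partner $t^-\in F_n^i$, such that
\[
F_n^i[k]=(F_n^i\cup\{t\})\setminus\{t^-\}.
\]
Call $t$ \emph{active} at step $n$ if $g_n^t>X_n'$. The following rules preserve this property and keep the tokens distinct.
\begin{itemize}
\item An inactive token is kept. In its perturbed process user $n$ takes $b_n$, unless $t^-=b_n$. In that case he takes $b_n'$, which becomes the partner.
\item If $t$ is the only active token and $t^-\ne b_n$, user $n$ takes $b_n$ or $t$ in its process. We keep $t$ in the first case and replace it by $b_n$ in the second.
\item All other active tokens are discarded.
\item At a birth with no active token, we add the token $b_n$, with witness $b_n$ and partner $b_n'$. Lowering the gains on $b_n$ changes no earlier choice, so this is valid.
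\end{itemize}

Condition on the rows before $n$. By \eqref{e:rho}, a given token is active and has partner $b_n$ with probability $2/(m_n(m_n+1))$. Two given tokens are both active with probability $6/((m_n+1)(m_n+2))$. So step $n$ discards at most $6|H_n|^2/m_n^2$ tokens on average. A birth coincides with an active token with probability at most $|H_n|\,\EE(\tau X_n'e^{-X_n'})\le C|H_n|\eps/m_n$; to see the last bound, split at $X_n'=2L$.

Since $|H_n|\le\beta$, $\sum m_n^{-2}\le1/s$, $\sum m_n^{-1}\le L$ and $\eps N\le\eta s$, we get
\[
\EE|H_j|\ge\eps N\big(c-C/s-C\eta-C\eps L\big)\ge c\eps N .
\]

It suffices that some token $t\in H_j$ has $g_j^t\ge g_j(F_j^i)+2$. Given the rows before $j$, Bonferroni's inequality bounds this probability below by
\[
|H_j|\,\frac{e^{-2}\rho_{m_j}(2+\gamma)}{\rho_{m_j}(1+\gamma)}-|H_j|^2\,\frac{\rho_{m_j}(3+\gamma)}{\rho_{m_j}(1+\gamma)}
\ge\frac{c|H_j|}s-\frac{C\beta^2}{s^2}.
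\]
The mean of the right side is at least $(\eps N/s)(c-C/s-C\eta)$.
\end{IEEEproof}

\begin{lemma}\label{l:steer}
For small $\eta$ and large $K$, if $\mathcal S$, (S1) and (S2) hold, then in every equilibrium user $i$ uses $B$ and shares another carrier with a later user.
\end{lemma}

\begin{IEEEproof}
\emph{Steering beats deterring and yielding.} At $\omega_i$, let user $i$ play level $\gamma$ on $B$ and level $\tau$ on $k_0$. This is moderate, since $G\tau=\eps\le d_{k_0}$. By Lemma~\ref{l:reserve}, users $i+1,\dots,j-1$ follow the process $F_n^i[k_0]$. User $j$ then has a carrier of effective gain at least $g_j(F_j^i)+2-\eps$. His effective gain on $B$ is $g_j(F_j^i)+\xi/(1+\gamma)<g_j(F_j^i)+1$, so he avoids $B$. Thus the equilibrium utility $u$ of user $i$ at $\omega_i$ satisfies
\[
u\ge\frac{\gamma}{\gamma/V+\tau}\ge(1-\eps)V>\max\{U,W_i\}.
\]
The last inequality uses $\eps V<1\le V-U$. It also uses $\hat\gamma_i\ge\gamma+1/G$, which gives $W_i\le(1-c/L^2)V$ by \eqref{e:quad}.

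Let $y$ be his equilibrium action. By (S1), his efficiencies off $B$ are at most $U$. So he uses $B$ with efficiency at least $u$, and $y^B>y_0$. By Lemmas~\ref{l:budget} and \ref{l:reserve}, $y$ is moderate and the continuation is myopic. By \eqref{e:psi}, nobody joins $B$.

\emph{The history $\omega_i$ is reached.} We first show that $y$ vanishes on the carriers of users $1,\dots,i-1$. Suppose not. Simply removing that power could change how later users break ties, so we also perturb the other levels.

For $k\in F_i\cup\{B\}$, let $r(k)$ be the user after $i$ who uses $k$, or $N+1$ if there is none. Define $y_\theta$ by
\[
1+y_\theta^k=(1+y^k)(1+\theta)^{r(k)}\quad\text{on }F_i\cup\{B\},
\]
and $y_\theta^k=0$ elsewhere. For small $\theta>0$ this is moderate, thanks to the factor $\frac23$ in Lemma~\ref{l:budget}.

In its continuation, each user $n$ uses only carriers with $r(k)\le n$. Indeed, by induction those with $r(k)\ge n$ are untouched by users $i+1,\dots,n-1$. Among them, those with $r(k)=n$ were optimal for $n$ before the perturbation, and are now strictly better than the rest.

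So user $i$ still has to himself every carrier of $F_i\cup\{B\}$ that he had alone. On any other such carrier he is joined by at most one myopic user, as in \eqref{e:psi}. As $\theta\to0$, his power on $F_i\cup\{B\}$ converges to its old value, and the lower limit of his throughput there is at least its old value. The removed carriers had efficiency at most $U<u$. Hence $y_\theta$ earns more than $u$ for small $\theta$, a contradiction.

Thus nobody joins the carriers already used in $\omega_i$. By $\mathcal S$ and (S1), for $n<i$ the only myopic action at $\omega_n$ leads to $\omega_{n+1}$. Backward induction shows that it earns $\max_kh_n^k$ and is the only optimal action. So every equilibrium reaches $\omega_i$.

\emph{A carrier is shared.} Suppose the outcome is orthogonal, and let $D_n$ be the set of carriers unused before user $n$ moves. Then $D_{i+1}\subset F_i$. Each later user is myopic and stays in $D_n$, so he takes the maximizer of his row on $D_n$. Hence $D_j\subset F_j^i$ and $g_j^B/(1+y^B)\le g_j(F_j^i)$. The efficiency of user $i$ on $B$ is then at most $W_i<u$, a contradiction. By Lemma~\ref{l:reserve} and the preceding paragraphs, a shared carrier lies in $F_i$ and is shared by user $i$ and a later user.
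\end{IEEEproof}

\begin{IEEEproof}[Proof of part 2)]
We bound the conditional probability that (S1) fails. First, $\PP(\mathcal R^c\mid\mathcal S)\le CK^{-2}$.

For $n\le i$, $g_n(F_n)$ is at least the second largest of the $m_n$ gains on $F_n\cup\{B\}$. By \eqref{e:rho}, row $n$ violates (S1) with probability at most $CKm_n^{-1-\gamma}$.

For $n>i$, condition on the earlier rows. Outside $\mathcal R^c$ they give $|A_n|\ge cm_n$, and always $T_n\ge g_n(A_n)-1/4$. If $n\ne j$, then \eqref{e:res} fails with probability at most $CKm_n^{-1-\gamma}+Cm_n^{-1-y_0}$. For $n=j$, the threat implies $g_j^B>(1+\gamma)g_j(A_j)$. So the failure probability is at most
\[
CK\,\frac{\rho_{|A_j|}(2+2\gamma)}{\rho_{m_j}(1+\gamma)}\le CKm_j^{-1-\gamma}.
\]

By \eqref{e:sum} and $s\ge C_0K^{1/\gamma}$, the total is at most
\[
\frac C{K^2}+\frac{CN}{s^\gamma}+\frac{CN}{Ks^{y_0}}\le\frac{\eps N}s\Big(\frac C{\eta C_0^\gamma}+o(1)\Big).
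\]
Choose $C_0$ large. By Lemma~\ref{l:token}, (S1) and (S2) then hold together with conditional probability at least $c\eps N/s$.

On $\mathcal S$ and (S1), $(i,j)$ is the only threat. For users $n\le i$ this is immediate from (S1). For $n>i$ it follows from \eqref{e:res}, $A_n\subset F_n^i$ and $T_n\le g_n(F_n^i)$. So the events for different triples $(i,j,B)$ are disjoint. Their total probability is at least
\[
c\,q\min\{q,s\}\,s^{-1-\gamma}\,\frac{\eps N}s\ge c\eta\,\frac{N^2}{Ks^\gamma}\min\Big\{\frac N{sL^2},\frac NK\Big\}.
\]
If $N\ge K/2$, then $N/K\ge1/2$. Otherwise $N/K\ge N/(sL^2)$. In both cases the right side is at least a constant times $\Phi$. Lemma~\ref{l:steer} completes the proof.
\end{IEEEproof}

\end{document}
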